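# The Approximation Threshold of Weighted Kullback–Leibler Clustering, with Applications to Channel Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a finite joint distribution of $(X,Y)$, we seek a function $g$ with $k$ values that minimizes the information loss $I(X;Y)-I(g(X);Y)$. This is the hard information bottleneck, the design of an optimal channel quantizer, and weighted clustering under the Kullback–Leibler (KL) divergence. On inputs of length $L$, the problem was known to be APX-hard and approximable within $O(L)$. We show that, under the Exponential Time Hypothesis (ETH), the best ratio attainable in polynomial time is
$$\exp\big(\Theta(\sqrt{\ln L\,\ln\ln L})\big).$$
The upper bound is unconditional. It comes from a deterministic algorithm that uses at most $k$ clusters and needs no lower bound on the probabilities. We also show that every polylogarithmic ratio is NP-hard.

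**Keywords:** KL clustering; information bottleneck; channel quantization; approximation algorithms; hardness of approximation

## 1. Introduction

Compressing a variable while keeping what it says about a label is a basic step in learning and communication. It underlies word clustering [10], the agglomerative information bottleneck [20] and quantizer design [14]. In each case, the values of $X$ are points $p_i=P(Y=\cdot\mid X=i)$ with weights $w_i=P(X=i)$. The information loss is the weighted KL divergence of the points from their cluster means. Euclidean $k$-means has constant-factor approximations, but the approximability of this problem has remained undetermined.

Earlier work falls into two groups:

1. On the algorithmic side, Chaudhuri and McGregor [5] compare KL divergence with Hellinger distance and obtain the ratio $O(\ln n)$ for $n$ points of equal weight. For general weights their argument gives $O(\ln W)$, where $W$ is the total weight divided by the smallest weight. This can be linear in the input length. The approximation schemes of [2] need fixed $k$ and probabilities bounded away from zero.
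2. On the complexity side, the problem is NP-hard [1] and APX-hard [8]. Cicalese and Laber [8] single out the existence of constant-factor approximations as the main open question in information-theoretic clustering.

For general joint distributions, these results leave every ratio between $1+\varepsilon$ and $O(L)$ possible.

Our analysis rests on one effect. A light point that joins a heavy cluster can pay the logarithm of the weight ratio. Making room for it may require moving heavier points elsewhere, which may in turn displace still heavier ones. Each stage of this cascade can encode a set cover problem. A stage matters, however, only if the *logarithm* of the weight ratio grows by a large factor, so cascades are short. Balancing their length against the loss per stage gives the threshold.

**Contributions.**

- We give a deterministic polynomial-time algorithm with ratio $\exp(O(\sqrt{\ln\ln W\,\ln\ln n}))$, which is at most $\exp(O(\sqrt{\ln L\,\ln\ln L}))$ (Theorem 7).
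- We prove that no ratio $(\ln L)^{O(1)}$ is attainable unless P = NP (Theorem 9(i)).
- We prove that, under ETH, the ratio of our algorithm is optimal up to the constant in the exponent (Theorem 9(ii)).

**Organization.** Section 2 fixes notation. Section 3 reduces the problem to choosing $k$ Hellinger balls. Section 4 gives the algorithm, Section 5 the lower bounds, and Section 6 concludes. Appendix A states the tools we use, Appendix B discusses related work, and Appendix C contains the proofs.

## 2. Preliminaries

### 2.1 Notation

- An instance consists of rational probability vectors $p_1,\dots,p_n$, positive rational weights $w_i$ and an integer $k$. Its length in bits is $L$. We rescale so that $\min_iw_i=1$ and put $W=\sum_iw_i$. Then $n\le W\le2^{O(L)}$.
- Let $\kappa(a,b)=a\ln(a/b)-a+b$. The KL divergence is $D(p\|q)=\sum_y\kappa(p_y,q_y)$.
- A cluster $S$ has weight $w(S)$, weighted mean $\bar p_S$ and cost
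$$\operatorname{cost}(S)=\sum_{i\in S}w_iD(p_i\|\bar p_S)=\min_q\sum_{i\in S}w_iD(p_i\|q);$$
see [3]. OPT is the least total cost of a partition into at most $k$ clusters, so $\mathrm{OPT}/W$ is the least information loss.
- The Hellinger distance is $d(p,q)=\|\sqrt p-\sqrt q\|_2$. Its square is convex in each argument, and $d(p,q)^2\le D(p\|q)$.
- We assume that $n\ge16$ and that there are more than $k$ distinct points, since the other cases are trivial. Then $2^{-O(L)}\le\mathrm{OPT}\le2^{O(L)}$.
- The symbol $\lesssim$ hides an absolute constant, and $\ell=2+\log_2n$.

## 3. Soft Centers

### 3.1 Definition and Basic Inequality

**Definition 1 (Soft center).** A soft center is a pair $(a,\sigma)$, where $a$ is a probability vector and $\sigma>0$ is a radius. Its cost for a point $p$ is
$$\phi(p;a,\sigma)=\sigma^2+D\big(p\,\|\,(1-\lambda)a+\lambda p\big),\qquad\lambda=\min\{1,\sigma^2/d(p,a)^2\}.$$

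By convexity, the mixture $(1-\lambda)a+\lambda p$ lies within distance $\sigma$ of $a$. The next result bounds the effect of moving a center and changing its radius.

**Proposition 1.** *Let $0<\sigma,\tau\le R$. If $D(p\|q)\le R^2$ and $d(q,a)\le\tau$ for some $q$, then*
$$\phi(p;a,\sigma)\lesssim R^2\Big(1+\frac{\ln(R/\sigma)}{1+\ln(R/\tau)}\Big).$$

The proof, in Appendix C.1, uses the Fenchel–Young inequality for $\kappa$. It matters that the loss is only a *ratio of logarithms*.

### 3.2 Connecting Soft Centers and Clusterings

**Proposition 2.** *Let $S$ be a cluster.*

1. *If $\sigma>0$ and $\sigma^2\ge\operatorname{cost}(S)/w(S)$, then some input point $a$ satisfies $\sum_{i\in S}w_i\phi(p_i;a,\sigma)\lesssim w(S)\sigma^2$.*
2. *Every soft center satisfies $\operatorname{cost}(S)\lesssim\ell\sum_{i\in S}w_i\phi(p_i;a,\sigma)$.*

See Appendix C.2.

By trying $O(L)$ powers of two and keeping the best result, we may assume that we know $\sigma_0$ with $\mathrm{OPT}/4\le W\sigma_0^2\le\mathrm{OPT}$. Put $\sigma_t=100^t\sigma_0$. A *facility* is a soft center $f=(a,\sigma_t)$, where $a$ is an input point and $0\le t\le\lceil\log_2W\rceil$. We solve the $k$-median linear program
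$$\min\sum_{i,f}w_ix_{if}\phi(p_i;f)\quad\text{subject to}\quad\sum_fx_{if}=1,\quad0\le x_{if}\le y_f,\quad\sum_fy_f\le k.$$
Let LP be its value. Applying Proposition 2(1) to each optimal cluster, with the least admissible $\sigma_t$, gives $\mathrm{LP}\lesssim\mathrm{OPT}$.

We regard $y_f$ as divisible *mass* placed at $f$. For $f=(a,\sigma)$, write $d(f,p)=d(a,p)+\sigma$. Define
$$C_i=\sum_fx_{if}\phi(p_i;f),\qquad N_i(t)=\{f:\phi(p_i;f)\le\sigma_t^2\}.$$
Then $\sigma_0^2\le C_i\le\mathrm{LP}$. Markov's inequality and the triangle inequality give
$$y(N_i(t))\ge1-C_i/\sigma_t^2,\qquad d(f,p_i)\le3\sigma_t\ \text{ for }f\in N_i(t).\tag{1}$$
Proposition 1, with $q$ the mixture that defines $\phi(p_i;f)$, takes the following form.

**Corollary 3.** *Let $u,z\le t$. If some $f\in N_i(t)$ has $d(f,a)\le32\sigma_u$, then*
$$\phi(p_i;a,\sigma_z)\lesssim\sigma_t^2\Big(1+\frac{t-z}{1+t-u}\Big).$$

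## 4. The Approximation Algorithm

The algorithm first sweeps through the scales and selects at most $k$ locations. It then chooses their radii.

Let $T$ be the least integer with $\sigma_{T-2}^2\ge16n\,\mathrm{LP}$, so that $T=O(\ln W)$. Fix an integer $G\ge2$, and let $h$ be the least integer with $G^h>T+1$.

### 4.1 Selecting Locations

#### 4.1.1 Definitions

The sweep maintains *tokens*, which are the future centers. Token $j$ has a location $a_j$, a *base round* $b_j$, some mass that it owns, and a set of points called its *followers*. The mass it acquired in rounds up to $b_j$ is its *core*.

An *active* token also has a *deficit* $\eta_j$, which never increases. As soon as $\eta_j<1/(4n)$, the token becomes *inactive* for good. An active token may be *frozen*, also for good.

Tokens carry *checkpoints*, which record radii that they can later be asked to take. A checkpoint $v$ has a token $j_v$, a round $t_v$ and a *class* $\eta_v$.

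- Every token $j$ has a *base checkpoint*, with round $b_j$ and class $1$. It *reaches* the facilities with $d(f,a_j)\le24\sigma_{b_j}$.
- All other checkpoints are *ordinary*. An ordinary checkpoint $v$ reaches the facilities with $d(f,a_{j_v})\le4\sigma_{t_v}$.

The *weight* of a set of checkpoints is the sum of their classes.

**Definition 2 (Release).** To release point $i$ in round $t$ with parameter $\eta$, set $t_i=t$ and form a set $\mathcal K(i)$ of *backups*. Consider the checkpoints of inactive tokens that reach some facility of $N_i(t)$.

- If any of them has class at least $\eta$, then $\mathcal K(i)$ consists of one such checkpoint with the latest round.
- Otherwise $\mathcal K(i)$ consists of all of them.

The release is *permanent* if $\eta>1/16$ and *conditional* otherwise. In a later round $t'$, a backup $v$ of $i$ is *recent* if $t_i-t_v\le t'-t_i$.

**Definition 3 (Encounter).** An encounter of active tokens $j,j'$ in round $t$ has size $\mu=\min\{\eta_j,\eta_{j'}\}$. It has one of two outcomes, selected by a rule given below.

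- *Decline.* Both deficits decrease by $\mu$.
- *Merge.* Both tokens and their checkpoints are destroyed. A new inactive token at $a_j$, with base round $t$ and no followers, takes all their mass as its core.

**Definition 4 (Sweep).** For $t=1,\dots,T-1$, perform four steps.

1. **Record.** Consider each active, unfrozen token $j$.
   - If $\eta_j>1/16$, set $b_j=t$.
   - Otherwise create an ordinary checkpoint with round $t$, whose class is $\eta_j$ rounded up to a power of two. It replaces any earlier checkpoint of $j$ of that class. Then freeze $j$ if, for some conditionally released follower $i$, the recent backups carry at least half the weight of $\mathcal K(i)$. Fix one such $i$ as the *witness* of $j$.
2. **Separate.** While two active tokens are within distance $20\sigma_t$, hold an encounter between them.
3. **Enter.** Let $e_i$ be the first round with $\sigma_{e_i}^2\ge16C_i$. For each $i$ with $e_i=t$ in turn, use the first rule that applies.
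   - If $N_i(t)$ contains core mass of an active token, then $i$ follows that token.
   - If inactive tokens own mass at least $1/16$ in $N_i(t)$, release $i$ with parameter $1/8$.
   - Otherwise create a token at $p_i$ with base round $t$ and follower $i$. It takes the unowned mass in $N_i(t)$, up to a total of $1$. Its deficit is $1$ minus the mass taken. Repeat Step 2.
4. **Claim and release.** Each active, unfrozen token $j$ takes as much unowned mass as it can, up to $\eta_j$, from facilities with $d(f,a_j)\le4\sigma_t$. Its deficit decreases by that amount. If it is still active, it releases with parameter $\eta_j$ every unreleased follower $i$ with $e_i<t$ and $\sigma_t^2\ge2C_i/\eta_j$.

In round $T$, perform Step 1. Then hold encounters, regardless of distance, until at most one token is active.

#### 4.1.2 Analysis

**Proposition 4.** *The following hold whatever the outcomes of the encounters.*

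1. *Every deficit is at most $1/4$.*
2. *If $i$ is released with parameter $\eta$, then $\mathcal K(i)$ has weight at least $\eta/2$.*
3. *Let $V(j)$ be the set of ordinary backups of the conditionally released followers of $j$. Each checkpoint lies in $V(j)$ for at most $\ell$ tokens $j$.*
4. *Suppose that $j$ starts round $t$ active and unfrozen, with deficit $\eta$. Every follower $i$ of $j$ that is not released before round $t$ satisfies $\sigma_{\max\{t,e_i\}}^2\lesssim C_i/\eta$.*

See Appendix C.3.

To account for cascades, define for $s=h,h-1,\dots,0$
$$A_j=G\sum_{i\text{ follows }j}w_iC_i,\qquad B_s(j)=A_j+8\ell\sum_{v\in V(j)}\ \sum_{s'=s+1}^hB_{s'}(j_v).\tag{2}$$
Let $S_s=\sum_{s'\ge s}\sum_jB_{s'}(j)$, where $j$ ranges over all tokens ever created. A token has at most $\ell$ ordinary checkpoints, so Proposition 4(3) gives $S_s\le G\,\mathrm{LP}+(1+8\ell^3)S_{s+1}$. Hence, for every sequence of outcomes,
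$$S_0\le\mathcal B:=G\,(9\ell^3)^h\,\mathrm{LP}.\tag{3}$$

We can now specify the outcome of an encounter $e$ of size $\mu_e$ between $j$ and $j'$. Using the current values of all quantities, put
$$P_e=\frac{B_0(j)}{\eta_j}+\frac{B_0(j')}{\eta_{j'}},\qquad\pi_e=\min\{1,7\mu_e\}.$$
Let $\xi_e$ be $1$ for a merge and $0$ otherwise. With sums taken over the encounters so far, define
$$\chi=\sum_e\Big(2\mu_e(1-\xi_e)-\frac{\xi_e}2\Big),\qquad\Pi=\exp(\chi)+\frac1{70\ell\mathcal B}\sum_e(\xi_e-\pi_e)P_e.$$
**Each encounter takes the outcome that makes $\Pi$ smaller.**

**Proposition 5.** *At most $k$ tokens survive the sweep, and $\sum_e\xi_eP_e\le77\ell\mathcal B$.*

See Appendix C.4.

### 4.2 Selecting Radii

#### 4.2.1 Definitions

For $v\in\mathcal K(i)$, the *level* $s(i,v)$ is the least integer $s$ with $G^s>t_i-t_v+1$. It lies between $1$ and $h$.

A *request* $(v,s)$ asks token $j_v$ to take a radius of at least $\sigma_{t_v-G^s}$. Its *price* is $B_s(j_v)/\eta_v$ if $v$ is ordinary, and $0$ if $v$ is a base checkpoint.

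To *cover* a set of released points, we issue for each point $i$ a request $(v,s(i,v))$, with $v$ among specified backups of $i$. We say that this request *serves* $i$. Points may share requests, and we choose them by greedy weighted set cover with the above prices.

**Definition 5 (Radii).** Issue requests as follows.

- **(R1)** Cover the permanently released points, using any backups.
- **(R2)** For each destroyed token, cover its conditionally released followers. The witness, if there is one, must use a backup that was recent when the token froze. The others may use any backup.
- **(R3)** For each issued request $(v,s)$ with $v$ ordinary, cover the conditionally released followers $i$ of $j_v$ with $t_i<t_v-G^s$. Use only backups of level greater than $s$. Apply this rule recursively.

For a surviving token $j$, let $z_j$ be the maximum of $b_j$ and the numbers $t_v-G^s$ over the issued requests with $j_v=j$. Open the soft center $(a_j,\sigma_{z_j})$, and assign every point to its cheapest open soft center.

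#### 4.2.2 Analysis

**Proposition 6.** *All these covers exist, and the total weighted $\phi$-cost of the assignment is $O(\ell^2\mathcal B)$.*

See Appendix C.5.

**Theorem 7.** *There is a deterministic polynomial-time algorithm that returns at most $k$ clusters with total cost at most*
$$\exp\big(O(\sqrt{\ln\ln W\,\ln\ln n})\big)\cdot\mathrm{OPT}.$$

The proof is completed in Appendix C.6. In (3), the factor $G$ is paid once, while a polylogarithmic factor is paid at each of the $h$ levels.

## 5. Hardness of Approximation

Clustering instances can raise the value of a set cover instance to any power.

**Proposition 8.** *Consider a set cover instance with nonempty universe $\mathcal U$, positive integer costs of total $\Gamma\ge2$, and optimum $\tau$. For every $h\ge1$, one can construct a clustering instance and a number $\gamma>0$ such that*
$$\tfrac12\gamma\tau^h\le\mathrm{OPT}\le3\gamma\tau^h.$$
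*The construction takes time $\exp(O(h^2\ln\Gamma+h\ln|\mathcal U|))$.*

See Appendix C.7.

**Theorem 9.**

*(i) Unless P = NP, there is no polynomial-time $(\ln L)^a$-approximation for any constant $a$.*

*(ii) There is a constant $c>0$ such that, under ETH, there is no polynomial-time $\exp(c\sqrt{\ln L\,\ln\ln L})$-approximation.*

See Appendix C.8.

Taking $Y$ to be the input of a discrete memoryless channel and $X$ its output, Theorems 7 and 9 determine how well the information loss of an optimal $k$-level quantizer can be approximated.

**Scope and limitations.** The hard instances use weights of very different sizes, written in binary. They do not settle the equal-weight problem or the entropy-impurity problem of [8]. For equal weights, the ratio of [5] is better than that of Theorem 7. The constants in the exponents of Theorems 7 and 9(ii) do not match.

## 6. Conclusion

Under ETH, the approximation threshold for minimizing information loss is $\exp(\Theta(\sqrt{\ln L\ln\ln L}))$. It exceeds every polylogarithm and lies below every polynomial. The upper and lower bounds both reflect cascades of covering problems whose length is limited by the precision of the weights. It remains open to find the constant in the exponent, and to base the sharp lower bound on a weaker assumption.

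## References

1. M. R. Ackermann, J. Blömer, C. Scholz. Hardness and non-approximability of Bregman clustering problems. ECCC TR11-015, 2011.
2. M. R. Ackermann, J. Blömer, C. Sohler. Clustering for metric and nonmetric distance measures. *ACM Trans. Algorithms*, 2010.
3. A. Banerjee, S. Merugu, I. S. Dhillon, J. Ghosh. Clustering with Bregman divergences. *JMLR*, 2005.
4. M. Charikar, S. Guha, É. Tardos, D. B. Shmoys. A constant-factor approximation algorithm for the $k$-median problem. *JCSS*, 2002.
5. K. Chaudhuri, A. McGregor. Finding metric structure in information theoretic clustering. COLT, 2008.
6. J. Chuzhoy et al. Asymmetric $k$-center is $\log^*n$-hard to approximate. *JACM*, 2005.
7. V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.*, 1979.
8. F. Cicalese, E. Laber. Information theoretical clustering is hard to approximate. arXiv:1812.07075.
9. F. Cicalese, E. Laber, L. Murtinho. New results on information theoretic clustering. ICML, 2019.
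10. I. S. Dhillon, S. Mallela, R. Kumar. A divisive information-theoretic feature clustering algorithm for text classification. *JMLR*, 2003.
11. E. Halperin, R. Krauthgamer. Polylogarithmic inapproximability. STOC, 2003.
12. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
13. A. Kartowsky, I. Tal. Greedy-merge degrading has optimal power-law. *IEEE Trans. Inf. Theory*, 2019.
14. B. M. Kurkoski, H. Yagi. Quantization of binary-input discrete memoryless channels. *IEEE Trans. Inf. Theory*, 2014.
15. J.-H. Lin, J. S. Vitter. $\varepsilon$-approximations with minimum packing constraint violation. STOC, 1992.
16. D. Moshkovitz, R. Raz. Two-query PCP with subconstant error. *JACM*, 2010.
17. J. Nelson. A note on set cover inapproximability independent of universe size. ECCC TR07-105, 2007.
18. P. Raghavan. Probabilistic construction of deterministic algorithms. *JCSS*, 1988.
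19. R. Raz, S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. STOC, 1997.
20. N. Slonim, N. Tishby. Agglomerative information bottleneck. NIPS, 1999.

## Appendix A. Supporting Lemmas

### A.1 Scalar Inequalities

**Lemma 10.** *Let $a,b,c\ge0$.*

1. *If $a\le4c$, then $\kappa(a,c)\le5(\sqrt a-\sqrt c)^2$. If $a>4c$, then $a\le4(\sqrt a-\sqrt c)^2$.*
2. *If $b\le\Lambda c$ with $\Lambda\ge1$, then $\kappa(a,c)\le\kappa(a,b)+(5+4\ln\Lambda)(\sqrt a-\sqrt c)^2$.*
3. *(Fenchel–Young.) For every real $s$, $\;sa\le\kappa(a,b)+(e^s-1)b$.*

*Proof.* The bound $\ln x\le2(\sqrt x-1)$ gives $x\ln x-x+1\le(2\sqrt x+1)(\sqrt x-1)^2$. This proves the first claim of (1), and the second is immediate.

For (2), the case $a\le4c$ follows from (1). If $a>4c$, then $\kappa(a,c)\le a\ln(a/c)\le\kappa(a,b)+a(1+\ln\Lambda)$, and (1) applies again.

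Part (3) holds because $s\mapsto(e^s-1)b$ is the convex conjugate of $\kappa(\cdot,b)$. ∎

### A.2 Covering and Complexity

**Lemma 11 ([7]).** *On a universe of at most $n$ elements, greedy weighted set cover costs at most $1+\ln n$ times any fractional cover.*

**Lemma 12 ([19]).** *For some $c>0$, it is NP-hard to estimate the optimum of a set cover instance of size $N$ within a factor $c\ln N$.*

A label cover instance consists of a bipartite graph with edge set $E$, alphabets $\Sigma_A$ and $\Sigma_B$ for the left and right vertices, and a possibly partial map $\pi_e:\Sigma_A\to\Sigma_B$ for each edge. A labeling satisfies $e$ if $\pi_e$ maps its left label to its right label.

**Lemma 13 ([16]).** *For every $\varepsilon=\varepsilon(N)>0$, 3SAT of size $N$ reduces to label cover with*
$$|E|\le N^{1+o(1)}\operatorname{poly}(1/\varepsilon),\qquad\ln|\Sigma_A|\le\operatorname{poly}(1/\varepsilon),\qquad|\Sigma_B|\le\operatorname{poly}(1/\varepsilon).$$
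*The reduction takes time polynomial in $N$, $|E|$ and the alphabet sizes. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than an $\varepsilon$ fraction of the edges.*

ETH implies that 3SAT of size $N$ cannot be decided in time $\exp(O(N^{0.9}))$ [12].

## Appendix B. Related Work

**Information-theoretic clustering.** The closest works are [5] and [8]. The comparison of KL divergence with Hellinger distance comes from [5], and Lemma 10(2) is a three-point version of it. The $O(\log^2k)$ guarantee of [9] concerns entropy impurity, which adds $H(Y\mid X)$ to our objective, so it gives no ratio for the loss. For binary $Y$ the problem can be solved exactly [14]. The bounds of [13] control the worst-case size of the loss, rather than its ratio to the optimum of the given instance.

**Algorithmic techniques.** Filtering a fractional solution and collecting its mass around centers go back to [15] and [4]. The rule for encounters is an instance of the method of pessimistic estimators [18]. Checkpoints and freezing are introduced here to handle the failure of the triangle inequality.

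**Hardness techniques.** Layered covering constructions were used for group Steiner tree [11] and asymmetric $k$-center [6]. Nelson [17] proved hardness of set cover in terms of the number of sets. The first part of the proof of Theorem 9(ii) is a subexponential-time argument of the same kind.

## Appendix C. Deferred Proofs

### C.1 Proof of Proposition 1

Let $c=(1-\lambda)a+\lambda p$ be the mixture in Definition 1. We have $d(p,c)\le d(p,a)\le2R$, so $\lambda\ge\sigma^2/(4R^2)$. Split the coordinates into three groups.

*Coordinates with $p_y\le4c_y$.* By Lemma 10(1), they contribute at most $20R^2$ to $D(p\|c)$.

*Coordinates with $p_y>4c_y$ and $q_y\le4a_y$.* Since $c_y$ lies between $a_y$ and $p_y$, we have $c_y\ge a_y\ge q_y/4$. By Lemma 10(2), they contribute $O(R^2)$.

*The remaining coordinates.* They lie in $U=\{y:q_y>4a_y\}$, and each contributes at most $p_y\ln(1/\lambda)$. Lemma 10(1) gives $q(U)\le4\tau^2$. Summing Lemma 10(3) over $U$ with $s=1+\ln(R/\tau)$ yields
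$$s\,p(U)\le R^2+4eR\tau\le12R^2.$$
These coordinates therefore contribute at most $12R^2\ln(4R^2/\sigma^2)/s$.

Adding the three contributions and $\sigma^2\le R^2$ proves the claim. ∎

### C.2 Proof of Proposition 2

**Part 1.** Some point $a$ of $S$ has $d(a,\bar p_S)^2\le D(a\|\bar p_S)\le\sigma^2$. Apply Proposition 1 to each $p_i$, with $q=\bar p_S$, $\tau=\sigma$ and $R^2=D(p_i\|\bar p_S)+\sigma^2$. It gives $\phi(p_i;a,\sigma)\lesssim R^2$. Sum with weights $w_i$.

**Part 2.** Let $q_i$ be the mixture that defines $\phi(p_i;a,\sigma)$, and let $c$ be the *unweighted* average of the $q_i$ over $S$. Then $q_i\le nc$ coordinatewise, and $d(c,a)\le\sigma$. Hence
$$d(p_i,c)^2\le2D(p_i\|q_i)+8\sigma^2.$$
Lemma 10(2) now gives $D(p_i\|c)\lesssim\ell\,\phi(p_i;a,\sigma)$. Finally, $\operatorname{cost}(S)\le\sum_{i\in S}w_iD(p_i\|c)$. ∎

### C.3 Proof of Proposition 4

The following invariants are immediate from the sweep.

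- In round $t$, an active token $j$ owns mass at most $1-\eta_j$, all on facilities with $d(f,a_j)\le4\sigma_t$.
- Its mass outside the core is at most $1/16$, because that mass was acquired in rounds that began with deficit at most $1/16$.
- Before round $T$, the core of every token is reached by its base checkpoint.

In addition, every follower $i$ of $j$ has a facility $f_i$ with
$$f_i\in N_i(e_i),\qquad d(f_i,a_j)\le4\sigma_{\min\{e_i,b_j\}}.\tag{4}$$
By (1), $d(p_i,a_j)\le7\sigma_{e_i}$. Therefore, for every $t>e_i$,
$$d(f,a_j)\le3\sigma_t+7\sigma_{t-1}\le4\sigma_t\qquad\text{for all }f\in N_i(t).\tag{5}$$

**Part 1.** Suppose that $i$ creates a token in round $t$. Two active tokens owning mass in $N_i(t)$ would be within distance $14\sigma_t$, so there is at most one. It owns no core mass there, and hence at most $1/16$. Inactive tokens own less than $1/16$ there. Since $y(N_i(t))\ge15/16$, the new deficit is at most $3/16$.

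**Part 2.** We first show that inactive tokens own mass at least $\eta/2$ in $N_i(t)$. For a release in Step 3 this is the rule itself.

For a release by $j$ in Step 4, token $j$ is still active after claiming. By (5), all mass in $N_i(t)$ is then owned. This mass is at least $1-\eta/2$, and $j$ owns at most $1-\eta$. Every other owner is inactive, since an active owner would be within $8\sigma_t$ of $j$.

In the first case of Definition 2, the claim is now clear. In the second case, no base checkpoint of an inactive token reaches $N_i(t)$, so none of the mass in question is core mass.

Attribute each piece of this mass to its owner's checkpoint of the class recorded in the round when the piece was acquired. That checkpoint reaches the piece, because replacement only increases its round. The total attributed to a checkpoint $v$ is at most $\eta_v$, because all of it was acquired after the deficit had fallen to at most $\eta_v$. Thus $\mathcal K(i)$ has weight at least $\eta/2$.

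**Part 3.** Rounded up to powers of two, the parameters of conditional releases take at most $\ell$ values. It suffices to show that each value accounts for at most one token.

Suppose that distinct tokens $j_1,j_2$ conditionally release $i_1,i_2$ in rounds $t_1\le t_2$, with parameters that round up to the same value $\bar\eta$. Suppose also that an ordinary checkpoint $v$ lies in $\mathcal K(i_1)\cap\mathcal K(i_2)$. Then $t_v\le t_1$.

For $r=1,2$, choose $f_r'\in N_{i_r}(t_r)$ reached by $v$. By (5), $d(a_{j_r},a_{j_v})\le8\sigma_{t_r}$. Hence
$$d(a_{j_1},a_{j_2})\le16\sigma_{t_2},\qquad d(f_2',a_{j_1})\le12\sigma_{t_1}.$$
By the first inequality, $j_1$ was no longer active when Step 4 of round $t_2$ began. In particular, $t_1<t_2$.

Token $j_1$ recorded a checkpoint of class $\bar\eta$ in round $t_1+1$. There are two possibilities.

- If $j_1$ became inactive, its final checkpoint of that class reaches $f_2'$.
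- If $j_1$ was merged, this happened in a round between $t_1+1$ and $t_2<T$. The base checkpoint of the resulting token reaches $f_2'$.

Either way, the release of $i_2$ considered a checkpoint of class at least $\bar\eta$ whose round is later than $t_v$. Definition 2 then excludes $v$ from $\mathcal K(i_2)$, a contradiction.

**Part 4.** If $t\le e_i+1$, use $\sigma_{e_i}^2\lesssim C_i$. Otherwise $i$ was considered in Step 4 of round $t-1$ and was not released, so $\sigma_{t-1}^2<2C_i/\eta$. ∎

### C.4 Proof of Proposition 5

Suppose that an encounter merged with probability $\pi_e$. The second term of $\Pi$ would be unchanged in expectation. The first would be multiplied, in expectation, by
$$\pi_e\exp(-1/2)+(1-\pi_e)\exp(2\mu_e).$$
This is at most $1$. The case $\pi_e=1$ is clear. Otherwise, since $\mu_e\le1/4$, it is at most $1-0.39\cdot7\mu_e+2.6\mu_e$. Thus one of the two outcomes does not increase $\Pi$, and $\Pi\le1$ at the end.

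Fix a token $j$. Each of its encounters except the last satisfies $\mu_e/\eta_j\le\ln(\eta_j/(\eta_j-\mu_e))$. Active deficits lie in $[1/(4n),1/4]$, so
$$\sum_{e\text{ involves }j}\mu_e/\eta_j\le1+\ln n\le\ell.$$
The value $B_0(j)$ never decreases during the sweep. By (3), $\sum_e\pi_eP_e\le7\ell\mathcal B$. Together with $\Pi\le1$, this gives
$$\sum_e\xi_eP_e\le77\ell\mathcal B,\qquad\exp(\chi)\le1.1.$$

Now track the quantity
$$\#\{\text{tokens}\}-\text{owned mass}-\sum_{j\text{ active}}\eta_j.$$
It starts at $0$, and it changes as follows.

- Creations and claims leave it unchanged.
- A declined encounter adds $2\mu_e$.
- A merge adds $-1+\eta_j+\eta_{j'}\le-1/2$.
- Each of at most $n$ deactivations adds less than $1/(4n)$.

Its final value is therefore at most $\chi+1/4$. The owned mass is at most $k$, and the remaining active deficit is at most $1/4$. The number of tokens is at most $k+1/2+\ln1.1<k+1$. ∎

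### C.5 Proof of Proposition 6

**Existence of the covers.** For (R1) and (R2), this follows from Proposition 4(2) and the freezing rule.

For (R3), consider a request $(v,s)$ and a conditionally released follower $i$ of $j_v$ with $t_i<t_v-G^s$. The token recorded a checkpoint in round $t_v$. So it was tested in round $t_v-1>t_i$ and did not freeze. More than half the weight of $\mathcal K(i)$ therefore lies on backups $v'$ with
$$t_i-t_{v'}>t_v-1-t_i\ge G^s.$$
These have level greater than $s$. In particular, the recursion stops by level $h$.

**Prices.** Suppose that we cover conditionally released followers of $j$ under three conditions:

- their release parameters are at least $\eta/2$;
- the allowed backups of each follower carry at least half the weight of its backups;
- all allowed backups have level greater than $s$.

By Proposition 4(2), the allowed backups of each follower have weight at least $\eta/8$. Giving each allowed request $(v',s')$ the value $8\eta_{v'}/\eta$ is thus a fractional cover. By Lemma 11 and (2), the issued requests have total price at most
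$$(B_s(j)-A_j)/\eta.\tag{6}$$

For (R3), apply (6) with $\eta=\eta_v$. The price of an ordinary request is then at least $A_{j_v}/\eta_v$ plus the prices of the requests it generates.

For (R2), apply (6) with $s=0$ and with $\eta$ equal to the deficit $\eta_j$ at the merge.

For (R1), the values $32\eta_v$ form a fractional cover. By (3), the total price is at most $32\ell^2\mathcal B$.

Downward induction on the level, together with Proposition 5, now gives
$$\sum_{\substack{(v,s)\text{ issued}\\v\text{ ordinary}}}\frac{A_{j_v}}{\eta_v}+\sum_{j\text{ destroyed}}\frac{A_j}{\eta_j}\le32\ell^2\mathcal B+77\ell\mathcal B.\tag{7}$$

**Served points.** Suppose that $(v,s)$ serves $i$, and put $g=t_i-t_v+1$. Token $j_v$ was inactive when $i$ was released, so it survives and $z_{j_v}\le t_i$. Since $G^s\le Gg$,
$$t_i-z_{j_v}\le(G+1)g.\tag{8}$$
Corollary 3, with $t=t_i$ and $u=t_v$, shows that $i$ pays $O(G\sigma_{t_i}^2)$ at that token.

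If $i$ was released with parameter $\eta$, this is $O(GC_i/\eta)$. For a release in Step 4, use Proposition 4(4) with $t=t_i$. For a release in Step 3, use $t_i=e_i$. In particular, the permanently released points pay $O(G\,\mathrm{LP})$ in total. We exclude them from now on.

**Followers of a surviving token $j$.** If $z_j>b_j$, let $(v,s)$ be a request that attains $z_j$, and put $\eta=\eta_v$. This $v$ is ordinary. If $z_j=b_j$, put $\eta=1$.

A conditionally released follower has $t_i\ge b_j$. So if $t_i<z_j$, it is served through (R3) and pays $O(GC_i/\eta)$.

Every other follower can use $j$ itself. By (4) and Corollary 3 with $u=z=z_j$, it pays $O(\sigma^2_{\max\{z_j,e_i\}})$. There are three cases.

- If $z_j>b_j$, the token began round $z_j$ unfrozen, with deficit at least $\eta/2$.
- If $z_j=b_j$ was set in Step 1, it began that round unfrozen, with deficit above $1/16$.
- If it was created in round $z_j$, then $e_i\ge z_j$.

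In the first two cases Proposition 4(4) bounds the payment by $O(C_i/\eta)$. In the third it is $O(C_i)$. The followers of $j$ thus pay $O(A_j/\eta)$ in total.

**Followers of a destroyed token $j$.** Let $\eta_j$ be its deficit at the merge. Its conditionally released followers are served through (R2), and each pays $O(GC_i/\eta_j)$. It remains to consider an unreleased follower $i$.

*Case 1: $j$ was unfrozen when it merged, in round $t$.* By the choice of $T$, a token that is active and unfrozen at the end of round $T-1$ has released all its followers. Hence $t<T$, and the new token is within $20\sigma_t$ of $a_j$. By (4) and Corollary 3, $i$ pays $O(\sigma_t^2)$ there. This is $O(C_i/\eta_j)$ by Proposition 4(4), or because $e_i=t$ if $j$ was created in round $t$.

*Case 2: $j$ froze in round $t'$.* Let $u$ be the round in which its witness was released, and let $(v,s)$ be the request that serves the witness. Then $b_j\le u<t'$. Since $v$ was recent,
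$$g:=u-t_v+1\le t'-u+1.$$
By (5) and the reach of $v$, we have $d(a_j,a_{j_v})\le28\sigma_u$. By (4), $d(f_i,a_{j_v})\le32\sigma_u$.

Put $t=\max\{t',e_i\}$. Applying (8) to the witness gives
$$0\le t-z_{j_v}\le(t-u)+(G+1)g\le(G+2)(1+t-u).$$
By Corollary 3, $i$ pays $O(G\sigma_t^2)$ at token $j_v$. By Proposition 4(4) for round $t'$, this is $O(GC_i/\eta_j)$.

All points are now accounted for. Summing, and using (7) and $\sum_jA_j\le G\,\mathrm{LP}$, proves the proposition. ∎

### C.6 Proof of Theorem 7

By Propositions 2(2), 5 and 6, the algorithm returns at most $k$ clusters of total cost
$$O\big(\ell^3G(9\ell^3)^h\big)\cdot\mathrm{OPT}.$$
Here $h\le1+\ln(T+1)/\ln G$ and $T=O(\ln W)$. Take $G=\lceil\exp\sqrt{\ln\ln W\,\ln\ln n}\,\rceil$. Since $W\ge n$, the logarithm of the ratio is $O(\sqrt{\ln\ln W\,\ln\ln n})$.

There are $O(L)$ guesses of $\sigma_0$. For each, the numbers of facilities, rounds, tokens, checkpoints and distinct requests are polynomial in $L$.

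Exact real arithmetic is unnecessary. The costs $\phi$ may be rounded up within a factor of two, and $\Pi$ needs only inverse-polynomial accuracy. Distances between input points may be computed from their square-root vectors rounded to $O(L)$ bits. This preserves the triangle inequality and changes each distance by less than $\sigma_0/100$, which affects only the implied constants. ∎

### C.7 Proof of Proposition 8

We first use nonnegative vectors, with the cost $\sum_y\kappa$, and normalize at the end.

Every coordinate will equal a constant $\epsilon$ on a set $Z$ of points and vanish elsewhere. Its contribution to the cost of a cluster $S$ is exactly
$$\epsilon\,F\big(w(S\cap Z),\,w(S\setminus Z)\big),\qquad F(a,b)=a\ln(1+b/a),\quad F(0,b)=0.$$
The function $F$ is nondecreasing in both arguments and satisfies $\min\{a,b\}\ln2\le F(a,b)\le b$.

**Points.** Build a rooted tree. Each node of depth less than $h$ has one child for each set of the cover instance. Each node of depth $h$ has a single child. For a node $v$ of depth $h$, let $c(v)$ be the product of the costs of the sets along its path from the root.

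- Every non-root node has one *pin*.
- Every node of depth less than $h$ has one *item* for each element of $\mathcal U$. That item is *adjacent* to the children whose sets contain the element.
- Every node of depth $h$ has one item, adjacent to its only child.

Let $k$ be the number of pins, let $n$ be the number of points, and put $M=3n^3+\Gamma^h$. At depth $l$, pins have *rank* $2l$ and items have rank $2l+1$. A point of rank $r$ has weight $\omega_r=2^{M^{2r}}$.

**Coordinates.** There are three kinds.

- *Private.* Each point of rank $r$ has its own coordinate, of value $M^{-2r-3}/\omega_r$.
- *Guard.* Each node $u$ of depth $l\ge1$ has a coordinate of value $1/(M\omega_{2l-1})$ on a set $Z_u$. This set consists of all points in the subtrees of the other nodes of depth $l$, together with the items of depth $l-1$ that are not adjacent to $u$.
- *Toll.* For each node $v$ of depth $h$, the pin of its child has a further coordinate of its own, of value $c(v)/\omega_{2h+1}$.

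**Lower bound.** If a point of rank $r$ shares a cluster with a point of rank at least $r+2$, its private coordinate costs at least
$$M^{-2r-3}(M^{2r+4}-M^{2r})\ln2\ge M/2.$$
If the pin of a node $u$ of depth $l$ shares a cluster with a point of $Z_u$, the guard of $u$ costs at least
$$M^{-1}\ln(\omega_{2l}/\omega_{2l-1})\ge M/2.$$
Since $M\ge\tau^h$, we may assume that neither event occurs.

No two pins then share a cluster, so every cluster contains exactly one pin. Moreover, each item lies with the pin of its own node or with the pin of an adjacent child.

Call a node *vacated* if none of its items lies with its own pin. The root is vacated because it has no pin. A child whose pin receives an item of its parent is vacated, because its own items have rank two higher. Hence the vacated children of any vacated node of depth less than $h$ form a set cover.

By induction, the values $c(v)$ of the vacated nodes of depth $h$ sum to at least $\tau^h$. The item of each such node lies with the pin of its child, and the toll coordinate costs at least $c(v)\ln2$. The total cost is at least $\tau^h/2$.

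**Upper bound.** Fix an optimal cover. Vacate the nodes of depth at most $h$ whose paths use only its sets. For depth less than $h$, send each of their items to an adjacent child from the cover. For depth $h$, send the item to the only child. All other items stay with their own pins.

The tolls cost at most $\tau^h$. Each cluster spans at most two consecutive ranks, so each private coordinate costs at most
$$M^{-2r-3}(M^{2r+2}+\ln n)\le2/M.$$

Consider a cluster whose pin belongs to a node $u$ of depth $l$. Guards of depth less than $l$ are constant on it, and guards of depth greater than $l+1$ vanish on it.

- If it contains the items of $u$, guards of depth $l$ are constant on it. Its weight is at most $n\omega_{2l+1}$, so each guard of depth $l+1$ costs at most $n/M$.
- Otherwise, guards of depth $l+1$ and the guard of $u$ vanish on it. Every other guard of depth $l$ contains the pin and misses weight at most $n\omega_{2l-1}$, so it costs at most $n/M$.

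The total cost is at most $\tau^h+(2n+n^3)/M\le\tau^h+1$.

**Normalization.** Let $\mu\ge1$ bound the $\ell_1$-norms of the vectors, and put $\gamma=1/(2W\mu^2)$, where $W$ is their total weight. Replace each vector $x$ by the probability vector $(\gamma x,\,1-\gamma\|x\|_1)$.

The old costs are multiplied by $\gamma$. Since $\kappa(a,b)\le(a-b)^2/b$, the new coordinate adds between $0$ and $2W\gamma^2\mu^2=\gamma$. This gives the stated bounds. Rescaling the weights rescales OPT and $\gamma$ alike.

All numbers have $M^{O(h)}$ bits, and $\ln M=O(h\ln\Gamma+\ln|\mathcal U|)$. This gives the running time. ∎

### C.8 Proof of Theorem 9

By Proposition 8, an $\alpha$-approximation for clustering estimates $\tau$ within a factor $(12\alpha)^{1/h}$. This allows a factor of two for evaluating the cost of the returned clustering.

**Part (i).** Take $h=\lceil2a\rceil$, assuming $a\ge1$. A set cover instance of size $N$ gives $L=N^{O(1)}$. The estimate is then within $O(\sqrt{\ln N})$, which by Lemma 12 implies P = NP.

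**Part (ii).** Apply Lemma 13 with $\varepsilon=N^{-\delta}$, for a small constant $\delta>0$. Put $r=\lceil\log_2|\Sigma_A|\rceil$, and define a set cover instance as follows.

- An element consists of edges $e_1,\dots,e_r$ at one left vertex, repetitions allowed, together with subsets $X_1,\dots,X_r\subseteq\Sigma_B$. We require that no label $x\in\Sigma_A$ has $\pi_{e_l}(x)\in X_l$ for all $l$.
- There is one set for each right vertex $b$ and label $\beta\in\Sigma_B$, with cost $\deg(b)$. It contains the elements for which some $e_l$ ends at $b$ and $\beta\notin X_l$.

The total cost is $\Gamma=|E||\Sigma_B|=N^{O(1)}$. For small enough $\delta$ and large $N$,
$$|\mathcal U|\le|E|^r\,2^{r|\Sigma_B|}\le\exp(N^{1/3}).$$

If the formula is satisfiable, the right labels of a perfect labeling form a cover, so $\tau\le|E|$. In particular, we may reject the formula if no cover exists.

Conversely, consider a cover of cost $\lambda|E|$, and let $\Lambda_b$ be the list of labels it uses at $b$. Take any $r$ edges at a left vertex. Together with the lists at their right endpoints they do not form an element, since that element would be uncovered. So some left label projects into all $r$ lists.

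Let $\rho(x)$ be the fraction of edges at this vertex on which $x$ projects into the list. Choosing the $r$ edges independently at random gives $\sum_x\rho(x)^r\ge1$. Hence some $x$ has $\rho(x)\ge1/2$.

Give each left vertex such a label, and give each right vertex a random label from its list, or any label if the list is empty. At most a quarter of the edges end at a list longer than $4\lambda$. The expected fraction of satisfied edges is therefore at least $1/(16\lambda)$. For an unsatisfiable formula, this forces $\tau\ge|E|N^\delta/16$.

Now apply Proposition 8 with $h=\lceil N^{1/3}\rceil$. Then $\ln L=O(N^{2/3}\ln N)$, so
$$\sqrt{\ln L\,\ln\ln L}=O(h\ln N).$$
An $\exp(c\sqrt{\ln L\ln\ln L})$-approximation would estimate $\tau$ within $N^{O(c)}$. For small enough $c$, this separates the two cases. It would decide 3SAT in time $\exp(O(N^{2/3}\ln N))$, contrary to ETH. ∎
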